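# A SHORT PROOF OF CONVERGENCE IN RELAXED CONTROLS FOR ADAPTIVE PRECISION GRADIENT ALGORITHMS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

We consider fixed-time optimal control of a semilinear evolution equation in Hilbert space, with a compact convex set of control values and a continuously differentiable terminal cost. The nonlinearity and its first derivatives are Lipschitz on bounded sets, and the trajectories are assumed to be uniformly bounded.

We give a short proof of Baker's convergence theorem for gradient projection with adaptive discretization. Suppose that the discretized problems are continuously differentiable, that their gradients converge uniformly, and that their control sets are nested, compact, convex and contain the projected gradient points. Then every relaxed accumulation point of the iterates that trigger a refinement satisfies a first order necessary condition for optimality. If the errors in the cost are summable, this holds for every relaxed accumulation point of the whole sequence.

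The proof uses one uniform expansion of the cost to obtain both the step size bound and the passage to the limit. It requires no convergence of adjoints, gradients or search directions in the relaxed topology.

# CHAPTER 1: INTRODUCTION

## 1.1 BACKGROUND

The controls generated by a descent method may oscillate faster and faster, and so have no accumulation point in $L_2$. They always have accumulation points among the relaxed controls. A convergence theorem should show that these are stationary, even though each iteration uses only a discretization of the dynamics.

For semilinear evolution equations, this is the main convergence result of Baker's thesis [Bak.1]. It has three parts, Theorems 6.3.8, 6.3.10 and 6.3.13, and its counterparts for exact computation are Theorems 3.5.6 and 5.3.8. We prove all five under the hypotheses of the thesis, without using any of its lemmas.

## 1.2 EARLIER WORK

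**RELAXED CONTROLS:** The general theory is presented in [War.1]. Williamson and Polak [Wil.1] applied it to the convergence of algorithms for ordinary differential equations. The perturbation of a relaxed control used below is theirs. It was carried over to evolution equations in [Bak.1]; see also the later paper of Baker and Polak [Bak.2].

**DISCRETIZATION:** Adaptive precision and the filtering of iterates go back to Klessig and Polak [Kle.1, Kle.2], and the step size rule to Armijo [Arm.1]. General frameworks based on consistent approximations and semicontinuous optimality functions are developed in [Pol.1, Pir.1]. Chryssoverghi and his coauthors [Chr.1, Chr.2] study progressively refined methods and relaxed limits for semilinear parabolic equations.

The proofs of relaxed convergence known to us pass to the limit in the adjoint equation and then in the optimality condition. In [Bak.1], with which we make our detailed comparison, the steps are:

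1. construction of evolution systems;
2. differentiation of the state, first at ordinary and then at relaxed controls;
3. continuity, in the relaxed control, of the state, adjoint, gradient, search direction and optimality function;
4. a separate argument by contradiction for each convergence theorem.

## 1.3 SUMMARY AND CONTRIBUTIONS

Chapter 2 states the problem. Chapter 3 shows that the relaxed cost is continuous and that its difference quotients converge uniformly over all relaxed controls. A uniform limit of continuous functions is continuous, and an infimum of continuous functions is upper semicontinuous. These two facts give all the regularity of the optimality function that we need. Thus step 1 disappears, step 2 is replaced by one computation, and only the continuity of the state remains from step 3.

Chapter 4 derives from the same expansion a bound on the decrease per iteration that is independent of the discretization. Each convergence statement then takes a few lines.

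Passing to the limit in cost values instead of derivatives is a familiar device elsewhere. It gives the lower semicontinuity of the metric slope of a semiconvex function [Amb.1], and a related argument appears for finite dimensional projected gradients in [Pau.1]. The Gronwall estimate and the adjoint identity below are also classical; see [Li.1]. Our contribution is their combination into a shorter proof for relaxed controls.

# CHAPTER 2: PROBLEM FORMULATION

## 2.1 DYNAMICS AND COST

Let $X$ be a real Hilbert space, let $x_0\in X$, and let $A$ generate a strongly continuous semigroup $T(t)$ on $X$. Let $U\subset\mathbb R^m$ be nonempty, compact and convex, with diameter $D$. Let $G$ be the set of measurable functions $u:[0,1]\to U$, with the $L_2$ inner product and norm. The problem is

$$
\mathbf P:\quad \inf\{\,g(u)\mid u\in G\,\},\qquad g(u)\triangleq h(x_u(1)),
$$

where $x_u$ is the mild solution of $\dot x=Ax+F(x,u)$, $x(0)=x_0$.

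**Assumption 2.1.1:**

(i) $F$ is continuously differentiable on a neighborhood of $X\times U$. For each bounded $S\subset X$, the maps $F$, $F_x$ and $F_u$ are Lipschitz on $S\times U$.

(ii) There is $b<\infty$ such that, for each $u\in G$, a mild solution exists on $[0,1]$ and satisfies $\|x_u(t)\|\le b$.

(iii) $h:X\to\mathbb R$ is continuously differentiable. ■

These conditions are contained in Sections 3.1 and 3.3 of [Bak.1]. They are in force throughout.

## 2.2 RELAXED CONTROLS AND STANDARD FACTS

Let $\bar G$ be the set of measurable maps $\sigma$ from $[0,1]$ to the probability measures on $U$. We write

$$
\int\phi\,d\sigma\triangleq\int_0^1\!\!\int_U\phi(t,w)\,\sigma(t)(dw)\,dt .
$$

By definition, $\sigma_i\to\sigma$ if $\int\phi\,d\sigma_i\to\int\phi\,d\sigma$ for all $\phi\in L_1([0,1];C(U))$. We identify $u\in G$ with $t\mapsto\delta_{u(t)}$. Accumulation points are taken in $\bar G$ unless we say otherwise.

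Apart from Picard iteration and Gronwall's inequality, we quote two standard facts:

- $\bar G$ is compact and metrizable, and $G$ is dense in it [War.1, Chapter IV].
- On a Hilbert space, the adjoint semigroup $T(t)^*$ is strongly continuous [Paz.1, Section 1.10].

# CHAPTER 3: THE RELAXED PROBLEM

The constants $C$, and those implicit in $O(\cdot)$, depend only on the data of $\mathbf P$.

## 3.1 CONTINUITY OF THE STATE

The relaxed state equation is

$$
x(t)=T(t)x_0+\int_0^t\!\!\int_U T(t-s)F(x(s),w)\,\sigma(s)(dw)\,ds. \tag{3.1.1}
$$

**Lemma 3.1.1:** For each $\sigma\in\bar G$, equation (3.1.1) has a unique continuous solution $x_\sigma$, and $\|x_\sigma(t)\|\le b$. For each $t$, the map $\sigma\mapsto x_\sigma(t)$ is continuous. Moreover, for $\rho,\sigma\in\bar G$,

$$
\|x_\rho(t)-x_\sigma(t)\|\le\|R(t)\|+C\int_0^1\|R(s)\|\,ds, \tag{3.1.2}
$$

where

$$
R(t)\triangleq\int_0^t\!\!\int_U T(t-s)F(x_\sigma(s),w)\,(\rho(s)-\sigma(s))(dw)\,ds .
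$$

**Proof:** First replace $F(x,w)$ by $F(\Pi x,w)$, where $\Pi$ is the projection onto the closed ball of radius $b$. The modified function is bounded and globally Lipschitz, so Picard iteration gives a unique solution for every $\sigma$. Subtracting two equations gives

$$
\|x_\rho(t)-x_\sigma(t)\|\le\|R(t)\|+C\int_0^t\|x_\rho(s)-x_\sigma(s)\|\,ds,
$$

and Gronwall's inequality yields (3.1.2).

Fix $t$ and let $\rho\to\sigma$. We have $R(t)=\int\psi\,d\rho-\int\psi\,d\sigma$, where $\psi(s,w)=T(t-s)F(\Pi x_\sigma(s),w)$ for $s\le t$ and $\psi=0$ for $s>t$. Since $\psi$ is continuous on $[0,t]\times U$, its range is compact. Given $\varepsilon>0$, there is therefore a finite rank orthogonal projection $P$ with $\|\psi-P\psi\|\le\varepsilon$ everywhere. The coordinates of $P\psi$ belong to $L_1([0,1];C(U))$, so $\limsup\|R(t)\|\le2\varepsilon$. Hence $R(t)\to0$ for each $t$. As $R$ is uniformly bounded, (3.1.2) and dominated convergence give $x_\rho(t)\to x_\sigma(t)$.

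For $u\in G$, the original solution stays in the ball, so it is also the solution of the modified equation. By density and continuity, $\|x_\sigma(t)\|\le b$ for every $\sigma\in\bar G$. Thus $x_\sigma$ solves (3.1.1) with the original $F$. Uniqueness for that equation follows from Gronwall's inequality, since $F$ is Lipschitz on bounded sets. ■

Consequently $\bar g(\sigma)\triangleq h(x_\sigma(1))$ is a continuous, hence bounded, extension of $g$ to $\bar G$. Also, the set $K\triangleq\{x_\sigma(1)\mid\sigma\in\bar G\}$ is compact.

## 3.2 A UNIFORM EXPANSION OF THE COST

Let $B_\sigma(t)\triangleq\int_U F_x(x_\sigma(t),w)\,\sigma(t)(dw)$. The adjoint $p_\sigma$ is the solution of

$$
p(s)=T(1-s)^*\nabla h(x_\sigma(1))+\int_s^1T(t-s)^*B_\sigma(t)^*p(t)\,dt. \tag{3.2.1}
$$

Picard iteration gives a unique continuous solution. Since $B_\sigma$ is uniformly bounded and $\nabla h$ is bounded on $K$, Gronwall's inequality gives $\|p_\sigma(s)\|\le C$. As in [Bak.1], define

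$$
\nabla\bar g(\sigma)(t,w)\triangleq F_u(x_\sigma(t),w)^*p_\sigma(t),\qquad
\nabla g(u)(t)\triangleq\nabla\bar g(u)(t,u(t)).
$$

For each fixed $\sigma$, the function $\nabla\bar g(\sigma)$ is continuous in $(t,w)$.

Call a Borel map $y:[0,1]\times U\to U$ a *target*. For $\lambda\in(0,1]$, let $\sigma^{\lambda,y}(t)$ be the image of the measure $\sigma(t)$ under the map $w\mapsto w+\lambda(y(t,w)-w)$. Then $\sigma^{\lambda,y}\in\bar G$, because $U$ is convex. Set

$$
\ell_y(\sigma)\triangleq\int\langle\nabla\bar g(\sigma)(t,w),\,y(t,w)-w\rangle\,d\sigma .
$$

If $u,v\in G$ and $y(t,w)=v(t)$, then

$$
u^{\lambda,y}=u+\lambda(v-u),\qquad \ell_y(u)=\langle\nabla g(u),v-u\rangle. \tag{3.2.2}
$$

**Lemma 3.2.1:** As $\lambda\downarrow0$,

$$
r(\lambda)\triangleq\sup_{\sigma,\,y}\left|\frac{\bar g(\sigma^{\lambda,y})-\bar g(\sigma)}{\lambda}-\ell_y(\sigma)\right|\longrightarrow0 .
$$

**Proof:** Write $\rho=\sigma^{\lambda,y}$, $x=x_\sigma$, $z=x_\rho-x$ and $q(t,w)=y(t,w)-w$, so that $|q|\le D$. We drop the subscript on $B$ and $p$. In (3.1.2),

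$$
R(t)=\int_0^t\!\!\int_U T(t-s)\,[F(x(s),w+\lambda q)-F(x(s),w)]\,\sigma(s)(dw)\,ds=O(\lambda),
$$

so $z(t)=O(\lambda)$. By (3.1.1), $z(t)=\int_0^tT(t-s)f(s)\,ds$, where

$$
\begin{aligned}
f(s)&\triangleq\int_U[F(x(s)+z(s),w+\lambda q)-F(x(s),w)]\,\sigma(s)(dw)\\
&=B(s)z(s)+\lambda\int_UF_u(x(s),w)\,q(s,w)\,\sigma(s)(dw)+O(\lambda^2).
\end{aligned}
$$

The second line is Taylor's formula, which applies by Assumption 2.1.1(i).

Take the inner product of (3.2.1) with $f(s)$, integrate over $s$, and interchange the order of integration. This gives

$$
\int_0^1\langle p,f\rangle\,ds=\langle\nabla h(x(1)),z(1)\rangle+\int_0^1\langle p,Bz\rangle\,dt .
$$

Therefore

$$
\langle\nabla h(x(1)),z(1)\rangle=\int_0^1\langle p,f-Bz\rangle\,ds=\lambda\,\ell_y(\sigma)+O(\lambda^2).
$$

The union of all segments with endpoints in $K$ is a continuous image of $K\times K\times[0,1]$. It is thus compact, and $\nabla h$ is uniformly continuous on it. By the mean value theorem,

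$$
\bar g(\rho)-\bar g(\sigma)=\langle\nabla h(x(1)),z(1)\rangle+o(\lambda),
$$

uniformly in $\sigma$ and $y$. The last two displays prove the lemma. ■

## 3.3 THE OPTIMALITY FUNCTION

The optimality function of [Bak.1, (5.3.4)] is

$$
\bar\Theta(\sigma)\triangleq\int\min_{v\in U}\Big\{\tfrac12|v-w|^2+\langle\nabla\bar g(\sigma)(t,w),v-w\rangle\Big\}\,d\sigma\ \le\ 0 .
$$

We call $\sigma$ *stationary* if $\bar\Theta(\sigma)=0$. For $u\in G$, pointwise minimization shows that $\bar\Theta(u)$ equals

$$
\Theta(u)\triangleq\min_{v\in G}\Big\{\tfrac12\|v-u\|^2+\langle\nabla g(u),v-u\rangle\Big\}.
$$

**Lemma 3.3.1:** The function $\bar\Theta$ is upper semicontinuous on $\bar G$, and every local minimizer of $\bar g$ is stationary.

**Proof:** The minimum in the definition of $\bar\Theta(\sigma)$ is attained at the projection $y_\sigma(t,w)$ of $w-\nabla\bar g(\sigma)(t,w)$ onto $U$. The target $y_\sigma$ is continuous. Hence

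$$
\bar\Theta(\sigma)=\min_{y\ \text{a continuous target}}\Big\{\tfrac12\int|y(t,w)-w|^2\,d\sigma+\ell_y(\sigma)\Big\}. \tag{3.3.1}
$$

Fix a continuous target $y$. The map $\sigma\mapsto\sigma^{\lambda,y}$ is continuous, because

$$
\int\phi\,d\sigma^{\lambda,y}=\int\phi\big(t,\,w+\lambda(y(t,w)-w)\big)\,d\sigma \tag{3.3.2}
$$

and the integrand on the right again belongs to $L_1([0,1];C(U))$. The difference quotients in Lemma 3.2.1 are therefore continuous in $\sigma$, and so is their uniform limit $\ell_y$. Thus (3.3.1) expresses $\bar\Theta$ as an infimum of continuous functions, which proves upper semicontinuity.

If $\bar\Theta(\sigma)<0$, take $y=y_\sigma$. Then $\ell_y(\sigma)<0$, so $\bar g(\sigma^{\lambda,y})<\bar g(\sigma)$ for all small $\lambda$. Since $\sigma^{\lambda,y}\to\sigma$ by (3.3.2), $\sigma$ is not a local minimizer. ■

Because $\bar\Theta\le0$, we obtain the following.

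**Corollary 3.3.2:** If $\{u_i\}\subset G$ and $\Theta(u_i)\to0$, then every accumulation point of $\{u_i\}$ is stationary. ■

**Remark:** The continuity of the search direction is deduced in [Bak.1] from Theorem 5.2.3(i), which asserts that $\nabla\bar g(\sigma)$ is Lipschitz in time. For general semigroups that assertion fails. Let $\mu$ be the symmetric stable law with characteristic function $e^{-\sqrt{|t|}}$. Let $X$ be complex $L_2(\mu)$, viewed as a real space, and let $T(t)$ be multiplication by $k\mapsto e^{itk}$. With $m=1$, $F(x,w)=w\mathbf 1$ and $h(x)=\langle\mathbf 1,x\rangle$, we get $\nabla\bar g(\sigma)(t,w)=e^{-\sqrt{1-t}}$. The proof above needs no modulus of continuity in time.

# CHAPTER 4: DISCRETIZATION AND CONVERGENCE

## 4.1 THE DISCRETIZED PROBLEMS

**Assumption 4.1.1:** For each $n\in\mathbb Z_+$ we are given a nonempty, convex, $L_2$-compact set $G_n$, with $G_n\subset G_{n+1}\subset G$. We are also given continuous maps $g_n:G_n\to\mathbb R$ and $\nabla g_n:G_n\to L_2$. They have the following properties.

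(i) For $u,v\in G_n$,

$$
\lim_{\lambda\downarrow0}\frac{g_n(u+\lambda(v-u))-g_n(u)}{\lambda}=\langle\nabla g_n(u),v-u\rangle .
$$

(ii) $\eta_n\triangleq\sup_{u\in G_n}\|\nabla g_n(u)-\nabla g(u)\|\to0$.

(iii) For $u\in G_n$, the minimizer $v_n(u)$ in

$$
\Theta_n(u)\triangleq\min_{v\in G}\Big\{\tfrac12\|v-u\|^2+\langle\nabla g_n(u),v-u\rangle\Big\}
$$

belongs to $G_n$. ■

These conditions are contained in Assumptions 6.2.2 and 6.3.3 of [Bak.1]. By (iii), minimizing over $G_n$, as is done there, gives the same $\Theta_n$ and $v_n$. Comparing the two minimands, we find

$$
|\Theta_n(u)-\Theta(u)|\le D\eta_n,\qquad u\in G_n. \tag{4.1.1}
$$

We write $e_n\triangleq\sup_{u\in G_n}|g_n(u)-g(u)|$ for the error in the cost.

## 4.2 IMPLEMENTABLE ALGORITHM

**Algorithm 4.2.1:**

**Data:** $n_0\in\mathbb Z_+$, $u_0\in G_{n_0}$, $\alpha,\beta\in(0,1)$, positive numbers $\varepsilon_n\to0$, and a choice of Rule A or Rule B.

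**Step 0:** Set $i=0$.

**Step 1:** Put $n=n_i$, $\theta_i=\Theta_n(u_i)$ and $v_i=v_n(u_i)$.

**Step 2:** If $\theta_i=0$, put $\lambda_i=0$. Otherwise let $\lambda_i$ be the largest $\lambda\in\{1,\beta,\beta^2,\dots\}$ such that

$$
g_n(u_i+\lambda(v_i-u_i))-g_n(u_i)<\alpha\lambda\theta_i. \tag{4.2.1}
$$

**Step 3:** Put $u_{i+1}=u_i+\lambda_i(v_i-u_i)$ and $\Delta_i=g_n(u_i)-g_n(u_{i+1})\ge0$.

**Step 4:** Put $n_{i+1}=n+1$ if the chosen test holds, and $n_{i+1}=n$ otherwise:

- *Rule A:* $\Delta_i<\varepsilon_n$.
- *Rule B:* $-\Theta_n(u_{i+1})\le\varepsilon_n$.

**Step 5:** Increase $i$ by one and return to Step 1. ■

With $\varepsilon_n$ decreasing geometrically, Rules A and B give Algorithms 6.3.1 and 6.3.11 of [Bak.1], respectively.

**Lemma 4.2.2:** Under Assumption 4.1.1, Step 2 is well defined. For each $\delta>0$ there is $c>0$, independent of $i$ and $n_i$, such that $\theta_i\le-\delta$ implies $\Delta_i\ge c$. In particular, $\theta_i\to0$ along any subsequence on which $\Delta_i\to0$.

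**Proof:** Define

$$
E_n(\lambda)\triangleq\sup_{u,v\in G_n}\left|\frac{g_n(u+\lambda(v-u))-g_n(u)}{\lambda}-\langle\nabla g_n(u),v-u\rangle\right| .
$$

Both $g_n$ and $g$ are differentiable along segments in $G_n$. To see this, apply Assumption 4.1.1(i), respectively Lemma 3.2.1 with (3.2.2), in the direction of each endpoint.

For fixed $n$, the mean value theorem and the uniform continuity of $\nabla g_n$ on the compact set $G_n$ give $E_n(\lambda)\to0$ as $\lambda\downarrow0$. The mean value theorem for $g_n-g$ gives

$$
E_n(\lambda)\le r(\lambda)+2D\eta_n .
$$

Using this bound for large $n$, and the preceding limit for the finitely many other $n$, we obtain

$$
\sup_nE_n(\lambda)\to0\quad\text{as }\lambda\downarrow0. \tag{4.2.2}
$$

Choose $\lambda=\beta^k$ with $\sup_nE_n(\lambda)<(1-\alpha)\delta$. Suppose $\theta_i\le-\delta$, and let $n=n_i$. Since $\langle\nabla g_n(u_i),v_i-u_i\rangle\le\theta_i$,

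$$
g_n(u_i+\lambda(v_i-u_i))-g_n(u_i)<\lambda\theta_i+\lambda(1-\alpha)\delta\le\alpha\lambda\theta_i .
$$

Thus $\beta^k$ satisfies (4.2.1). Hence $\lambda_i\ge\beta^k$ and $\Delta_i\ge c\triangleq\alpha\beta^k\delta$. ■

## 4.3 CONVERGENCE

When it exists, let $i(n)$ be the last index $i$ with $n_i=n$. Let $\hat u_n\triangleq u_{i(n)+1}$ be the control passed from level $n$ to level $n+1$.

**Theorem 4.3.1:** Let Assumptions 2.1.1 and 4.1.1 hold, and apply Algorithm 4.2.1. Then $n_i\to\infty$, so $i(n)$ is defined for all $n\ge n_0$. Each of the sequences below has an accumulation point in $\bar G$.

(a) Under Rule A, every accumulation point of $\{u_{i(n)}\}$ is stationary. In particular, $\{u_i\}$ has a stationary accumulation point.

(b) Under Rule B, every accumulation point of $\{\hat u_n\}$ is stationary.

(c) Under either rule, if $\sum_ne_n<\infty$, then every accumulation point of $\{u_i\}$ is stationary.

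**Proof:** Suppose that $n_i=n$ for all large $i$. The $\Delta_i$ then telescope, and $g_n$ is bounded on $G_n$, so $\Delta_i\to0$. By Lemma 4.2.2, $\Theta_n(u_i)\to0$ as well. Both tests in Step 4 are thus eventually satisfied, a contradiction. Hence $n_i\to\infty$.

Accumulation points exist because $\bar G$ is compact. By (4.1.1) and Corollary 3.3.2, it remains to show that the discretized optimality function tends to zero along each sequence.

(a) We have $\Delta_{i(n)}<\varepsilon_n\to0$, so $\Theta_n(u_{i(n)})\to0$ by Lemma 4.2.2.

(b) We have $\hat u_n\in G_n$ and $-\varepsilon_n\le\Theta_n(\hat u_n)\le0$.

(c) Put $\hat u_{n_0-1}\triangleq u_0$. Level $n$ starts at $\hat u_{n-1}$ and ends at $\hat u_n$, and both lie in $G_n$. Therefore

$$
\sum_{i:\ n_i=n}\Delta_i=g_n(\hat u_{n-1})-g_n(\hat u_n)\le g(\hat u_{n-1})-g(\hat u_n)+2e_n .
$$

Summing over $n$ gives

$$
\sum_i\Delta_i\le g(u_0)-\min_{\bar G}\bar g+2\sum_ne_n<\infty .
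$$

Hence $\Delta_i\to0$, and $\Theta_{n_i}(u_i)\to0$ by Lemma 4.2.2. ■

Part (a) contains Theorem 6.3.8 of [Bak.1], and part (b) contains Theorem 6.3.13. Part (c) contains Theorem 6.3.10, which assumes a geometric bound on $e_n$.

The *conceptual algorithm*, Algorithm 3.5.1 or 5.3.1 of [Bak.1], takes $G_n=G$ and $g_n=g$, omits Step 4, and stops if $\theta_i=0$.

**Corollary 4.3.2:** Under Assumption 2.1.1, the conceptual algorithm either stops at a control with $\Theta(u_i)=0$ or generates an infinite sequence. In the second case $g(u_{i+1})-g(u_i)\to0$, accumulation points in $\bar G$ exist, and all of them are stationary. Every $L_2$ accumulation point $\hat u$ satisfies $\Theta(\hat u)=0$.

**Proof:** Here $E_n\le r$, so (4.2.2) holds, and with it the conclusion of Lemma 4.2.2. Since $g$ is bounded, $\sum_i\Delta_i<\infty$. Thus $\Delta_i\to0$ and $\Theta(u_i)\to0$, and Corollary 3.3.2 applies.

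A subsequence converging in $L_2$ has a further subsequence converging almost everywhere. By dominated convergence, the latter converges in $\bar G$ to the same limit. Finally, $\bar\Theta=\Theta$ on $G$. ■

This contains Theorems 3.5.6 and 5.3.8 of [Bak.1].

# CHAPTER 5: CONCLUSION

Under Assumptions 2.1.1 and 4.1.1, the convergence theory rests on two properties of the relaxed cost: its continuity and the uniform expansion of Lemma 3.2.1. The adjoint serves only to identify the first order term at a single control, and adjoints at different controls are never compared.

The shorter proof also gives slightly more than the original statements. It identifies a subsequence with stationary accumulation points under Rule A, and it replaces the geometric error bound by summability. It does not use the finite dimensionality of the $G_n$ or the density of their union.

We have not treated the free-time and inequality constrained problems of [Bak.1, Chapters 4 and 7], nor the verification of Assumption 4.1.1 for particular numerical schemes.
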